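# A ONE-STEP INDUCTION FOR THE STABILITY OF POLYNOMIAL SPECTRAL GRAPH FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polynomial graph filters are often applied to graphs that are known only approximately. Kenlay, Thanou and Dong bounded the resulting change in the filter by an explicit multiple of the change in the normalised Laplacian. Their proof uses complex analysis, and a later, shorter proof goes through a lemma on differences of matrix powers. In this work, we remove that lemma as well. With one step of Horner's rule, the bound follows by an induction whose step is a single displayed calculation. The resulting constant is smaller than the original one, and we show that its dependence on the filter order is optimal, even for edge removals in connected binary graphs.

**Index Terms**— Graph signal processing, polynomial filters, stability, Horner's rule

## 1. INTRODUCTION

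Data on a network can be filtered by applying a polynomial of the graph Laplacian to it [1], and such filters form the layers of widely used graph neural networks [2]. Since an observed network may have missing or spurious edges, one would like a small change in the graph to have a small effect on the filter. Kenlay et al. [3, Theorem 2] gave an explicit guarantee of this kind for perturbations of any size. Their argument combines Taylor's theorem for matrix functions, pseudospectra, the maximum modulus principle and an optimisation over contours.

The simplest earlier proof that we know is due to the same authors [4, Proposition 1]; see also [5, Proposition 1]. It has two stages. A lemma of Levie et al. [6, Lemma 3] first bounds the difference between the $k$th powers of two matrices by a recursion on $k$. The filter is then expanded into monomials and these bounds are added up.

Our main contribution is a proof in one stage, by induction on the order of the filter. It has no auxiliary lemma and never estimates a difference of powers. The proof in [4], [6] is already short and rests on the same elementary way of splitting a difference of products, so the gain over it is modest; Section 3.2 says exactly what is saved. We add two complements, which the main proof does not use. The same calculation retains cancellation between coefficients and thereby sharpens the constant of [4], [5], and an example shows that our dependence on the order cannot be improved.

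The ingredients are classical. Following an error through Horner's rule is standard in rounding error analysis [7, Section 5.1], and an analogous induction over the layers of a neural network appears in [4, Proposition 3]. When our recursion is unrolled it gives an expansion in backward shifts of the polynomial. Such expansions are known in operator theory: Peller [8, Theorem 4.1] gives one in two variables and verifies it on monomials. We claim only the use of this recursion to shorten the stability proof, not the underlying algebra.

## 2. PRELIMINARIES

Let $\mathcal{G}$ be an undirected graph on $n$ nodes with a symmetric, entrywise non-negative adjacency matrix $\mathbf{W}$. Let $\mathbf{D}$ be the diagonal matrix of the degrees $d_i=\sum_j \mathbf{W}_{ij}$. The normalised Laplacian and its scaled version are

$$\mathcal{L}=\mathbf{I}_n-\mathbf{D}^{-1/2}\mathbf{W}\mathbf{D}^{-1/2},\qquad \tilde{\mathcal{L}}=\mathcal{L}-\mathbf{I}_n,$$

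where $(\mathbf{D}^{-1/2})_{ii}=0$ if node $i$ is isolated. A subscript $p$ marks the corresponding matrices of a perturbed graph $\mathcal{G}_p$ on the same nodes. Throughout, $\|\cdot\|_2$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and we abbreviate

$$\mathbf{A}=\tilde{\mathcal{L}},\qquad \mathbf{B}=\tilde{\mathcal{L}}_p,\qquad \delta=\|\mathbf{A}-\mathbf{B}\|_2=\|\mathcal{L}-\mathcal{L}_p\|_2.$$

The spectrum of a normalised Laplacian lies in $[0,2]$ [9], so

$$\|\mathbf{A}\|_2\le 1,\qquad \|\mathbf{B}\|_2\le 1. \tag{1}$$

The earlier proofs start from the same fact. Its standard verification is recalled in Appendix A.

A vector $\theta=(\theta_0,\dots,\theta_K)\in\mathbb{R}^{K+1}$ determines a polynomial $g(\lambda)=\sum_{k=0}^K\theta_k\lambda^k$ and a filter of order $K$,

$$g_\theta(\mathcal{L})=g(\tilde{\mathcal{L}})=\sum_{k=0}^K\theta_k\tilde{\mathcal{L}}^k.$$

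Any coefficient may be zero. We write $\theta_{-0}=(\theta_1,\dots,\theta_K)$ and $\|\theta_{-0}\|_1=\sum_{k=1}^K|\theta_k|$.

## 3. STABILITY OF POLYNOMIAL FILTERS

Following [3], we call $\|g_\theta(\mathcal{L})-g_\theta(\mathcal{L}_p)\|_2$ the filter distance and $\delta$ the Laplacian distance. A filter of order zero does not depend on the graph, so its filter distance vanishes. The idea of the proof is that each further order costs at most $\|\theta_{-0}\|_1\delta$.

### 3.1. Filters of arbitrary order

Eq. (3) below is the statement of [3, Theorem 2], whose constant requires $K\ge2$.

**Theorem 1.** *For every $K\ge0$, every $\theta\in\mathbb{R}^{K+1}$ and all graphs $\mathcal{G},\mathcal{G}_p$ on the same nodes,*

$$\|g_\theta(\mathcal{L})-g_\theta(\mathcal{L}_p)\|_2\le K\,\|\theta_{-0}\|_1\,\|\mathcal{L}-\mathcal{L}_p\|_2. \tag{2}$$

*In particular, for $K\ge 2$,*

$$\|g_\theta(\mathcal{L})-g_\theta(\mathcal{L}_p)\|_2\le \frac14\|\theta_{-0}\|_1(K^2-1)\left(\frac{K+1}{K-1}\right)^K\|\mathcal{L}-\mathcal{L}_p\|_2. \tag{3}$$

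*Proof.* We use induction on $K$; for $K=0$ both sides of Eq. (2) vanish. For $K\ge1$ write $g(\lambda)=\theta_0+\lambda h(\lambda)$. Then $h$ has order $K-1$, and the absolute values of its coefficients sum to $s=\|\theta_{-0}\|_1$, so $\|h(\mathbf{A})\|_2\le s$ by Eq. (1). Using $\|\mathbf{B}\|_2\le1$ and the induction hypothesis for $h$,

$$\|g(\mathbf{A})-g(\mathbf{B})\|_2=\big\|(\mathbf{A}-\mathbf{B})\,h(\mathbf{A})+\mathbf{B}\,\big(h(\mathbf{A})-h(\mathbf{B})\big)\big\|_2\le s\delta+(K-1)s\delta. \tag{4}$$

This is Eq. (2). Eq. (3) follows because $K\le\frac14(K+1)^2=\frac14(K^2-1)\frac{K+1}{K-1}$ and $\frac{K+1}{K-1}>1$. $\square$

### 3.2. Comparison with the proof by monomials

Written out in full, the route of [4], [6] reaches Eq. (2) in three steps.

1. Prove the auxiliary inequality $\|\mathbf{A}^k-\mathbf{B}^k\|_2\le k\delta$ by recursion on $k$, using $\mathbf{A}^k-\mathbf{B}^k=\mathbf{A}^{k-1}(\mathbf{A}-\mathbf{B})+(\mathbf{A}^{k-1}-\mathbf{B}^{k-1})\mathbf{B}$ and $\|\mathbf{A}^{k-1}\|_2\le1$.
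2. Expand $g(\mathbf{A})-g(\mathbf{B})$ into monomials and apply that inequality to each, which gives the constant $\sum_k k|\theta_k|$.
3. Bound each weight $k$ by $K$.

Eq. (4) is a calculation of the same size as step 1, with the estimate $\|h(\mathbf{A})\|_2\le s$ in place of $\|\mathbf{A}^{k-1}\|_2\le1$. Its conclusion is already Eq. (2), so steps 2 and 3 are not needed. Both routes need the same final comparison of constants to reach Eq. (3).

Working with the whole filter also loses less information. Define the tails of $g$ by $h_j(\lambda)=\sum_{k=j}^K\theta_k\lambda^{k-j}$ for $0\le j\le K$.

**Proposition 1.** *In the setting of Theorem 1,*

$$\|g_\theta(\mathcal{L})-g_\theta(\mathcal{L}_p)\|_2\le\delta\sum_{j=1}^K\|h_j(\mathbf{A})\|_2\le\delta\sum_{k=1}^K k|\theta_k|. \tag{5}$$

*Proof.* Put $e_j=\|h_j(\mathbf{A})-h_j(\mathbf{B})\|_2$, so that $e_0$ is the filter distance and $e_K=0$. Since $h_{j-1}(\lambda)=\theta_{j-1}+\lambda h_j(\lambda)$, the identity in Eq. (4) gives $e_{j-1}\le\delta\|h_j(\mathbf{A})\|_2+e_j$. Summing over $j=1,\dots,K$ proves the first inequality. The second follows from $\|h_j(\mathbf{A})\|_2\le\sum_{k\ge j}|\theta_k|$. $\square$

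The last expression in Eq. (5) is the bound of [4], [5], and the middle one can be smaller by a factor of order $K$. For odd $K$, take $g(\lambda)=\lambda-\lambda^3+\lambda^5-\dots\pm\lambda^K$. On $[-1,1]$, each tail is an alternating sum of terms whose magnitudes are non-increasing and at most $1$, so $|h_j(\lambda)|\le1$. As $\mathbf{A}$ is symmetric with spectrum in this interval, $\|h_j(\mathbf{A})\|_2\le1$. The middle expression is therefore at most $K\delta$, whereas the last equals $\frac14(K+1)^2\delta$.

## 4. TIGHTNESS UNDER STRUCTURAL PERTURBATION

The bound in Eq. (3) was reported to be loose in experiments [3]. In contrast, the factor $K$ in Eq. (2) is approached by removing edges from a regular graph.

**Proposition 2.** *For each $K\ge1$, the factor $K$ in Eq. (2) cannot be replaced by a smaller number. This holds even if both graphs are connected and binary and $\mathcal{G}_p$ is obtained from $\mathcal{G}$ by removing edges.*

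*Proof.* Let $r\ge2$ be even, and let $\mathcal{G}_p$ be the complete bipartite graph with $r$ nodes on each side. Form $\mathcal{G}$ by adding a perfect matching within each side. The added edges have a permutation matrix $\mathbf{P}$ as their adjacency matrix. The two graphs are regular, so

$$\mathbf{B}=-\frac{\mathbf{W}_p}{r},\qquad \mathbf{A}=-\frac{\mathbf{W}_p+\mathbf{P}}{r+1},\qquad \mathbf{B}-\mathbf{A}=\frac{\mathbf{B}+\mathbf{P}}{r+1}.$$

Hence $\delta\le\epsilon$, where $\epsilon=2/(r+1)$. Let $\mathbf{x}$ be the signal equal to $1$ on one side and $-1$ on the other. Then $\mathbf{B}\mathbf{x}=\mathbf{P}\mathbf{x}=\mathbf{x}$, so $\mathbf{A}\mathbf{x}=(1-\epsilon)\mathbf{x}$ and $\delta=\epsilon$. For $g(\lambda)=\lambda^K$ we have $\|\theta_{-0}\|_1=1$, and applying both filters to $\mathbf{x}$ gives

$$\frac{\|g(\mathbf{A})-g(\mathbf{B})\|_2}{\delta}\ge\frac{1-(1-\epsilon)^K}{\epsilon}.$$

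The right-hand side tends to $K$ as $r\to\infty$. $\square$

## 5. CONCLUSION

We derived the stability theorem of [3], with a smaller constant, from one step of Horner's rule and induction on the filter order. The proof uses only the triangle inequality, submultiplicativity of the norm and Eq. (1). Its dependence on the order is optimal, so a better constant must use further information about the filter or the graph, as Proposition 1 does. How closely that proposition tracks the filter distance for learned filters on real networks remains to be studied.

## A. PROOF OF THE STANDARD NORM BOUND

*Proof of Eq. (1).* For $\mathbf{x}\in\mathbb{R}^n$ put $\mathbf{y}=\mathbf{D}^{-1/2}\mathbf{x}$. Then

$$|\mathbf{x}^T\mathbf{A}\mathbf{x}|=\Big|\sum_{i,j}\mathbf{W}_{ij}y_iy_j\Big|\le\sum_{i,j}\mathbf{W}_{ij}\frac{y_i^2+y_j^2}{2}=\sum_i d_iy_i^2\le\|\mathbf{x}\|_2^2.$$

Since $\mathbf{A}$ is symmetric, $\|\mathbf{A}\|_2\le1$. The same argument applies to $\mathbf{B}$. $\square$

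## 6. REFERENCES

[1] D. I. Shuman, S. K. Narang, P. Frossard, A. Ortega, and P. Vandergheynst, "The emerging field of signal processing on graphs: Extending high-dimensional data analysis to networks and other irregular domains," *IEEE Signal Processing Magazine*, vol. 30, no. 3, pp. 83–98, 2013.

[2] M. Defferrard, X. Bresson, and P. Vandergheynst, "Convolutional neural networks on graphs with fast localized spectral filtering," in *Advances in Neural Information Processing Systems 29*, 2016, pp. 3844–3852.

[3] H. Kenlay, D. Thanou, and X. Dong, "On the stability of polynomial spectral graph filters," in *IEEE International Conference on Acoustics, Speech and Signal Processing (ICASSP)*, 2020.

[4] H. Kenlay, D. Thanou, and X. Dong, "On the stability of graph convolutional neural networks under edge rewiring," *arXiv:2010.13747*, 2020.

[5] H. Kenlay, D. Thanou, and X. Dong, "Interpretable stability bounds for spectral graph filters," in *Proceedings of the 38th International Conference on Machine Learning*, PMLR 139, 2021, pp. 5388–5397.

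[6] R. Levie, E. Isufi, and G. Kutyniok, "On the transferability of spectral graph filters," *arXiv:1901.10524*, 2019.

[7] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[8] V. V. Peller, "Functions of commuting contractions under perturbation," *arXiv:1804.02121*, 2018.

[9] F. Chung, *Spectral Graph Theory*, American Mathematical Society, 1997.
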